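# Transformers Learn Observable Hidden Markov Models in Context: The Parametric Rate at Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can often predict a new sequence after reading a few others from the same source. For Hidden Markov Models (HMMs), Hao, Ye, Han and Zhang (2025) explained this with a construction that runs linear regression on recent tokens. Their guarantee needs low-rank transitions, a linear optimal predictor, an eigenvalue condition and long demonstrations. We remove these four requirements while keeping their architecture and prompt. We assume only that the emissions are $\gamma$-observable and that the demonstrations cover the hidden states, which is automatic for stationary chains. Given $n$ demonstrations of length at least three over $p$ symbols, one Transformer predicts every such stationary HMM with $\ell_1$ error $\mathrm{poly}(p,1/\gamma,\ln n)/\sqrt n$, uniformly in the test length. Its width is polynomial, and its depth polylogarithmic, in $p$, $1/\gamma$ and $\ln n$. The bound involves no transition singular value, mixing time or smallest state probability. The exponent of $n$ and the demonstration length are optimal.

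## 1 Introduction

Transformers adapt to tasks that are specified only by examples in their prompt. HMMs are a natural test case for a theory of this ability, because the model must both estimate unknown dynamics and infer a latent state.

Hao et al. (2025) gave an end-to-end guarantee in this setting, under the hypothesis that the next-token distribution is linear in the recent tokens. Bayesian filtering is nonlinear, and the standard ways to capture it are expensive. Tabulating windows takes exponentially many features in the window length. Spectral learning inverts a bigram matrix that can be arbitrarily close to singular. This leaves open *whether a small, shallow Transformer can learn all observable HMMs at the parametric rate*.

In this work we construct one. Its lower layers count trigrams. Its middle layers learn a scale for each substring of the test window, doubling the substring length in each round. Its upper layers use these scales to solve for the whole filtering trajectory at once.

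**Theoretical contributions.**

1. **Expressiveness.** The error is $\tilde{\mathcal O}(n^{-1/2})$, with constants polynomial in the alphabet size, the inverse observability and a coverage coefficient. The transition matrix is arbitrary.
2. **Length generalization.** Demonstrations of length three suffice for test sequences of any length.
3. **Depth.** For a fixed model class, $\mathcal O((\ln\ln n)^2)$ layers attain this rate. The earlier bound needs order $\ln^2n$ layers.
4. **Limits.** No predictor improves the exponent of $n$, dispenses with coverage, or succeeds in general with demonstrations of length two.

### 1.1 Related works

**Transformers on HMMs.** The closest work is Hao et al. (2025), which we review in Section 2. Hu et al. (2024) and Akman et al. (2026) represent the filter of a fixed HMM in the weights. Dai et al. (2025) compare in-context learning with spectral learning under rank conditions. Dai et al. (2026) show that shallow Transformers can emulate the spectral algorithm, as well as regression on exponentially many Kronecker features. Such emulations inherit the statistical requirements of the emulated method.

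**Learning HMMs.** The polynomial-time methods of Mossel and Roch (2005), Hsu et al. (2012) and Siddiqi et al. (2010) depend on the conditioning of the transitions or of the bigram matrix. Jin et al. (2020) need only well-conditioned emissions, but use an optimization oracle. Sharan et al. (2018) tabulate windows, and the rate-optimal predictor of Han et al. (2024) is efficient for boundedly many states and symbols. Kakade et al. (2023) and Liu and Moitra (2024) use conditional queries, which a prompt does not offer.

**Borrowed ideas.** Trigram operators and telescoping come from Hsu et al. (2012). Representing histories by bounded coefficient vectors is central in the conditional-query papers. Bounded primal and dual solutions give root-$n$ estimates in ill-posed problems in Bennett et al. (2023). We use the belief contraction theorem of Golowich et al. (2022a,b) and the parallel matrix inversion of Csanky (1976). Arithmetic by attention is in the spirit of Bai et al. (2023) and Giannou et al. (2023). The new ingredients are the learned scales and their analysis by pruning hidden paths.

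## 2 Starting from the linear construction

Let $L$ be the demonstration length. Let column $i$ of $Z$ stack the first $L-1$ one-hot tokens of demonstration $i$. Theorem 1 of Hao et al. (2025) assumes rank-$d$ transitions, $\gamma$-observability, a finite-memory predictor that is linear in the stacked tokens, and $\lambda_{\min}(ZZ^\top/n)\ge\alpha$. With $\mathcal O(\ln L+T_{\rm gd})$ layers, its error bound is

$$
\mathcal O\Big(de^{-\gamma^4L}+p\sqrt L\,e^{-\alpha T_{\rm gd}/(2L)}+\frac{pL\sqrt{\ln(nLp)}}{\alpha\sqrt n}+\frac{Ld}{\alpha}e^{-\gamma^4L}\Big).
$$

Making this $\tilde{\mathcal O}(n^{-1/2})$ takes $L\gtrsim\gamma^{-4}\ln n$ and $T_{\rm gd}\gtrsim\alpha^{-1}\gamma^{-4}\ln^2n$.

As written, the eigenvalue condition fails whenever $L\ge3$, since $(\mathbf 1_p,-\mathbf 1_p,0,\dots,0)$ is orthogonal to all columns of $Z$. Passing to a subspace repairs this. Linearity is a more serious restriction.

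**Proposition 1.** *There is a stationary, two-state, $\frac12$-observable HMM on which every predictor that is affine in the stacked one-hot test tokens has expected $\ell_1$ error at least $1/256$, at every position $k\ge3$.*

The proof is in Appendix B. No choice of $n$, $L$ or $T_{\rm gd}$ makes linear regression consistent on this example, so we need a different construction.

## 3 Problem setup

### 3.1 Transformer architecture

We use the attention-only model of Hao et al. (2025), with ReLU heads. A layer maps a matrix $M$, with one row per token and $D$ columns, to

$$
M+\sum_m\mathrm{ReLU}(MQ_mK_m^\top M^\top)\,MV_m .
$$

A Transformer is a composition of layers, and $D$ is its width.

### 3.2 In-context learning for Hidden Markov Models

An HMM has a finite state space $\mathcal H$, an alphabet $[p]$, and column-stochastic matrices $T(h',h)=\mathbb P(h'\mid h)$ and $O(x,h)=\mathbb P(x\mid h)$. The state at time $s$ has law $\rho_s=T^{s-1}\rho_1$.

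The prompt $M_0$ also follows Hao et al. It lists $n$ independent sequences of length $L$, each followed by a delimiter. Then come $k-1$ symbols of an independent test sequence, where $k>L$, and a final row with a zero token. Row $i$ contains:

- the one-hot token;
- the position $(\sin\omega i,\cos\omega i)$, with $\omega=1/(1000nk)$;
- zero scratch coordinates, a constant $1$, and an indicator of the test sequence.

The prediction is the first $p$ coordinates of the last output row. For fixed demonstrations, its error is

$$
\mathrm{Err}=\mathbb E_{o_{{\rm test},1:k-1}}\big\|\mathbb P(\cdot\mid o_{{\rm test},1:k-1})-\mathrm{read}(\mathrm{TF}(M_0))\big\|_1 .
$$

We use the same notation for arbitrary predictors.

## 4 Theoretical analysis

**Notation.** For a vector, $|u|$ is the Euclidean norm, and inequalities are entrywise. For a word, $|y|$ is the length, and $y_{i:j}$ is the empty word $\emptyset$ if $i>j$. We write $O_x=\mathrm{diag}(O(x,\cdot))$ and $z_+=\max(z,0)$.

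### 4.1 Observable HMM

**Assumption 1 (Observability).** $\|Ob-Ob'\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$ on $\mathcal H$.

This is Assumption 2 of Hao et al. Next let $\mu=\frac1{L-2}\sum_{s=1}^{L-2}\rho_s$ be the average state distribution at the start of a demonstration trigram.

**Assumption 2 (Coverage).** $\rho_s\le\kappa\mu$ for all $s\ge1$.

Every stationary chain has $\kappa=1$, even if it is periodic, reducible or has very rare states.

An eigenvalue condition on low-rank features also suffices. Suppose that $T(h',h)=w(h')^\top\psi(h)$, that $|\psi|\le1$, and that $\Sigma=\mathbb E_{\rho_1}\psi\psi^\top\succeq\alpha I$. Then

$$
T(\cdot,h)=\mathbb E_{h'\sim\rho_1}\big[T(\cdot,h')\,\psi(h')^\top\Sigma^{-1}\psi(h)\big]\le\rho_2/\alpha ,
$$

so $\kappa=L/\alpha$ works for $L\ge4$.

For a sufficiently large universal constant $C_0$, put

$$
W=\lceil C_0\gamma^{-4}\ln(pn)\rceil,\qquad t=\min(W,k-1).
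$$

The *window* $x_{0:t-1}$ consists of the last $t$ test symbols. Let $\lambda=\mu$ if $k-1>W$, and let $\lambda=\rho_1$ otherwise. Write $\mathbb P_\lambda$ for the law of the HMM in which the state emitting $x_0$ has distribution $\lambda$.

**Lemma 1 (Window approximation).** *Under Assumptions 1 and 2,*

$$
\mathbb E\,\big\|\mathbb P(\cdot\mid o_{{\rm test},1:k-1})-\mathbb P_\lambda(\cdot\mid x_{0:t-1})\big\|_1\le3\kappa/n .
$$

The proof is in Appendix C. The window may be much longer than a demonstration.

### 4.2 Main results

**Theorem 1.** *Fix $p,n\ge2$, $k>L\ge3$, $\gamma\in(0,1]$ and $\kappa\ge1$, and let $\Gamma=100\kappa^2p^4W/\gamma$. There is a Transformer with*

$$
\mathcal O\big(\ln W\cdot\ln(pW)\big)\ \text{layers},\qquad (pW)^{\mathcal O(1)}\ \text{width and heads},
$$

*such that, for every HMM satisfying Assumptions 1 and 2, with probability at least $1-1/n$ over the demonstrations,*

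$$
\mathrm{Err}\le\frac{\Gamma^{10}}{\sqrt n}=\frac{\mathrm{poly}(p,\kappa,1/\gamma,\ln n)}{\sqrt n}.
$$

The proof is in Appendix A.

**Sources of errors.** Truncating to the window costs $3\kappa/n$, and approximate division inside the Transformer costs $1/n$. The rest is sampling error in the bigram and trigram frequencies. No term requires $L$ to grow, and neither the bound nor the size depends on $k$.

**Scope.** Like the earlier theorem, this is an expressiveness result in real arithmetic. The weights depend on $p,n,L,k,\gamma,\kappa$ but not on the HMM, and some have magnitude $2^{\mathrm{poly}(p,W)}$. We have not optimized the polynomials. Their degrees are higher than those Hao et al. obtain under linearity.

### 4.3 Limits of in-context prediction

**Theorem 2.** *The following hold for every predictor, whether or not it is a Transformer.*

1. *Let $L=3$, $k=4$, $p=5$ and $\kappa\ge5$. Some HMM satisfying Assumptions 1 and 2 with $\gamma=1$ has $\mathrm{Err}\ge\frac1{20}\min(1,\sqrt{\kappa/n})$ with probability at least $1/4$.*
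2. *Let $L=2$, $k=3$ and $p=2$. For every $n$, some stationary $\frac12$-observable HMM has $\mathrm{Err}\ge3/32$ with probability at least $1/2$.*

The proof is in Appendix B.

## 5 Transformer Construction and Proof Sketches

This section defines the predictor. Appendix A.4 implements it with attention layers.

### 5.1 Counting

Let $P(o',o)$ and $P_x(o',o)$ be the probabilities of the patterns $oo'$ and $oxo'$, averaged over the starting positions $1,\dots,L-2$. Let $P_{\rm in}=P$ if $k-1>W$. Otherwise let $P_{\rm in}(o',o)$ be the probability that a sequence begins with $oo'$.

States with $\mu(h)=0$ are never visited, and we delete them. With $J=T\,\mathrm{diag}(\mu)$ and $\Lambda_x=O_x\,\mathrm{diag}(\mu)^{-1}$,

$$
P=OJO^\top,\qquad P_x=OJ\Lambda_xJO^\top,\qquad P_{\rm in}=OT\,\mathrm{diag}(\lambda)O^\top. \tag{1}
$$

The first two layers compute the empirical versions $\hat P,\hat P_x,\hat P_{\rm in}$. Their accuracy is $\eta=2\sqrt{\ln(3n)/n}$.

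Filtering along a word $y$ amounts to solving $Pu_s=P_{y_s}u_{s-1}$ for all $s$. Solving these equations one at a time can amplify the sampling error at every step. We solve them jointly, with a penalty on each $u_s$. The right penalty depends on the word, so it must be learned.

### 5.2 Learning the scales

We assign a scale $a(y)>0$ to each word of length at most $W$. Start with $a(\emptyset)=1$ and $a(x)=\kappa$ for single letters.

Suppose $a$ is defined up to length $\ell\in\{1,2,4,\dots\}$. Define provisional scales by $\bar a(y)=a(y)$ for $|y|\le\ell$, and $\bar a(y)=a(y_{1:\ell})\,a(y_{\ell+1:|y|})$ for $\ell<|y|\le2\ell$.

For a word $y$ of length $j$ with $\ell<j\le\min(2\ell,W)$, put $\alpha_s=\bar a(y_{1:s})$ and $u_0=\mathbf 1$, and let

$$
X(y)^2=\min_{u_1,\dots,u_j\in\mathbb R^p}\ \sum_{s=0}^j\frac{|u_s|^2}{\alpha_s^2}+\sum_{s=1}^j\frac{|\hat Pu_s-\hat P_{y_s}u_{s-1}|^2}{\eta^2(\alpha_s^2+\alpha_{s-1}^2)} . \tag{2}
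$$

With $\hat u$ the minimizer, define

$$
\zeta(y)^2=\min_{u\in\mathbb R^p}\ |u|^2+\frac{|\hat P(u-\hat u_j)|^2}{(\eta\Gamma^4)^2},\qquad b(y)=\min_{0\le s\le j}\bar a(y_{1:s})\,\bar a(y_{s+1:j}), \tag{3}
$$

$$
a(y)=\max\Big\{p^{-j},\ \min\big\{b(y),\ \max\{2\zeta(y),\,X(y)b(y)/\Gamma^2\}\big\}\Big\}. \tag{4}
$$

Here $\zeta$ is a fresh estimate of the scale. The product $b$ is a fallback for words on which (2) fits poorly.

The *backward scale* $a'(y)$ is obtained by running the same recursion on the reversed word, with $\hat P^\top,\hat P_x^\top$ in place of $\hat P,\hat P_x$.

### 5.3 Final prediction

Append a candidate symbol $x_t$ to the window, and write $\mathbf x=x_{0:t}$. For $u=(u_0,\dots,u_{t-1})$, define the residuals

$$
r_0=\hat Pu_0-\hat P_{\rm in}(\cdot,x_0),\qquad r_s=\hat Pu_s-\hat P_{x_s}u_{s-1}\quad(1\le s<t).
$$

With $A_s=a(x_{1:s-1})$ and $A'_s=a'(x_{s+2:t})$, let

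$$
R(u)^2=\sum_{s=0}^{t-1}(A'_s)^2|r_s|^2,\qquad U(u)^2=\sum_{s=0}^{t-1}|u_s|^2/A_s^2 .
$$

We approximately minimize $R$ subject to $U\lesssim\Gamma$, by averaging ridge solutions. Let $\tau$ be the largest power of $1/2$ not exceeding $\eta p^{-W-1}$. For $\theta\in\{1,\frac12,\dots,\tau\}$, let $u^\theta$ minimize $R^2+\theta^2U^2$, and let $V_\theta$ be the minimum value. Set

$$
\chi_\theta=\frac1{\theta^2}\Big(3-\frac{V_\theta}{\Gamma^2\theta^2}\Big)_+,\qquad \bar u=\frac{\sum_\theta\chi_\theta u^\theta}{\sum_\theta\chi_\theta},\qquad \hat q(\mathbf x)=(\hat P\bar u_{t-1})(x_t). \tag{5}
$$

The prediction is $\hat q(\mathbf x)_++\tau$, normalized over $x_t\in[p]$.

### 5.4 Proof sketch for Theorem 1

The scales have two properties. First, their sum over all words of a given length is at most $\Gamma$. Products alone would square this sum in every round, and the fresh estimates reset it.

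Second, after we discard hidden paths of total weight $\mathrm{poly}(\Gamma)\,\eta$, the scale $a(y)$ bounds the density of the unnormalized belief after $y$. The weight discarded in a round is bounded independently of what earlier rounds discarded. The losses therefore add across rounds.

In the final stage, the forward scales guarantee a good candidate trajectory. The backward scales control how much each residual affects the answer.

## 6 Conclusion

Observability and coverage suffice for a shallow attention-only Transformer to learn HMMs in context at the parametric rate, from demonstrations of the shortest possible length. We leave open the optimal dependence on $p$, $\gamma$ and $\kappa$, the extension to multi-step observability, and whether training finds such a construction.

## Appendix A: Proofs for Theorem 1

### A.1 Preliminaries

A Transformer with zero weights has error $1$, so we may assume $\Gamma^{10}\le\sqrt n$. Since $\eta\le2\sqrt{W/n}$, this gives $\eta\Gamma^8\le1$. Put $B=3\sqrt p/\gamma$. We repeatedly use

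$$
B\kappa^2p^3W\le\Gamma/32. \tag{6}
$$

**Lemma 2.** *We have $|\mathcal H|\le p$, and $\|v\|_1\le B|Ov|$ for all $v\in\mathbb R^{\mathcal H}$. Every $f\in\mathbb R^{\mathcal H}$ equals $O^\top u$ for some $u$ with $|u|\le B\|f\|_\infty$.*

*Proof.* Let $\sigma=\mathbf 1^\top v$, so that $|\sigma|\le\|Ov\|_1$. The vector $v-\sigma\mu$ is a multiple of a difference of distributions. Assumption 1 gives

$$
\|v\|_1\le|\sigma|+\gamma^{-1}(\|Ov\|_1+|\sigma|)\le3\gamma^{-1}\|Ov\|_1\le B|Ov| .
$$

Thus $O$ is injective. The functional $Ov\mapsto f^\top v$ has Euclidean norm at most $B\|f\|_\infty$, and we take $u$ to represent it. ∎

**The good event.** Each of the arrays $\hat P$, $(\hat P_x)_x$ and $\hat P_{\rm in}$ is an average of $n$ independent probability vectors. Its expected Euclidean deviation is at most $n^{-1/2}$, and changing one demonstration moves it by at most $\sqrt2/n$. By McDiarmid's inequality, the deviation exceeds $n^{-1/2}+s$ with probability at most $e^{-ns^2}$. Hence, with probability at least $1-1/n$,

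$$
\|\hat P-P\|_{\rm op},\quad\max_x\|\hat P_x-P_x\|_{\rm op},\quad\|\hat P_{\rm in}-P_{\rm in}\|_{\rm op}\ \le\ \eta . \tag{7}
$$

We assume (7) from now on.

**The two directions.** Transposing $P$ and $P_x$ in (1) replaces $J$ by $J^\top$. Until the end of Section A.2, $J$ denotes either matrix, so the argument covers both the forward and the backward scales. Define

$$
m=J\mathbf 1,\quad N_x=J\Lambda_x,\quad N=\sum_xN_x,\quad N_y=N_{y_j}\cdots N_{y_1},\quad v_y=N_ym .
$$

All of these are nonnegative. The matrix $N^sJ$ is $T^{s+1}\mathrm{diag}(\mu)$ or its transpose. Assumption 2 gives $T^{s+1}\mu\le\kappa\mu$, so its vectors of row sums and column sums are both at most $\kappa\mu$. Since $N=J\,\mathrm{diag}(\mu)^{-1}$, we obtain, for all $s\ge0$,

$$
N^sm\le\kappa\mu,\qquad N^sm\le\kappa m,\qquad \mathbf 1^\top N^s\le\kappa\mathbf 1^\top. \tag{8}
$$

The middle inequality follows by applying $N$ to the first one.

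Let $G(y)=\|N_y\|_{1\to1}\le\mathbf 1^\top N_y\mathbf 1$. Set $w_\emptyset=\mathbf 1$, and use Lemma 2 to choose $w_{yx}$ with $O^\top w_{yx}=\Lambda_xv_y$ and $|w_{yx}|\le B\|\Lambda_xv_y\|_1$. Then (1) and (8) give

$$
JO^\top w_y=v_y,\quad Pw_{yx}=P_xw_y,\quad\sum_{|y|=j}|w_y|\le B\kappa p,\quad\sum_{|y|=j}G(y)\le\kappa p. \tag{9}
$$

### A.2 Analysis of the scales

Call a pair $(y,h)$ *flagged* if $2\le|y|\le W$, $X(y)<\Gamma^2$ and $v_y(h)>2\zeta(y)m(h)$.

**Lemma 3.** *For every $j\le W$,*

$$
\sum_{|y|=j}a(y)\le\Gamma,\qquad\sum_{|y|=j}\ \sum_{h:\,(y,h)\text{ flagged}}v_y(h)\le2B\eta\Gamma^5 .
$$

*Proof.* The cases $j\le1$ are immediate. Suppose the first bound holds up to length $\ell$, and let $\ell<j\le\min(2\ell,W)$. The provisional scales of any fixed length then sum to at most $\Gamma^2$. Sums over $y$ below range over words of length $j$.

*Step 1: the value of (2).* Substitute $u_s=w_{y_{1:s}}$. By (7) and (9), the $s$th residual has norm at most $\eta(|u_s|+|u_{s-1}|)$. Cauchy–Schwarz gives

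$$
\frac{(|u_s|+|u_{s-1}|)^2}{\alpha_s^2+\alpha_{s-1}^2}\le\frac{|u_s|^2}{\alpha_s^2}+\frac{|u_{s-1}|^2}{\alpha_{s-1}^2}.
$$

Hence $X(y)\le2\sum_{s=0}^j|w_{y_{1:s}}|/\alpha_s$. Since $b(y)\le\alpha_s\,\bar a(y_{s+1:j})$ for each $s$,

$$
\sum_yX(y)b(y)\le2(W+1)B\kappa p\,\Gamma^2\le\Gamma^3/8. \tag{10}
$$

*Step 2: the error of the minimizer.* Write $X=X(y)$ and $z_s=JO^\top\hat u_s$, so that $z_0=m$. From (2) and (7),

$$
|\hat u_s|\le X\alpha_s,\qquad|P\hat u_s-P_{y_s}\hat u_{s-1}|\le2\eta X(\alpha_s+\alpha_{s-1}).
$$

The vector in the second inequality equals $O(z_s-N_{y_s}z_{s-1})$. Lemma 2 and telescoping yield

$$
\|z_j-v_y\|_1\le\eta XE(y),\qquad E(y):=2B\sum_{s=1}^jG(y_{s+1:j})(\alpha_s+\alpha_{s-1}). \tag{11}
$$

The term $s=j$ shows that $E(y)\ge B\alpha_j$. By (9) and (6),

$$
\sum_yE(y)\le2BW\kappa p(1+p)\Gamma^2\le\Gamma^3/8 .
$$

*Step 3: the sum of the new scales.* By (7) and (11),

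$$
|\hat P(w_y-\hat u_j)|\le\eta XE(y)+\eta|w_y|+\eta X\alpha_j\le\eta|w_y|+2\eta XE(y).
$$

If $X<\Gamma^2$, taking $u=w_y$ in (3) gives $\zeta(y)\le2|w_y|+2E(y)/\Gamma^2$. Therefore

$$
\sum_{y:\,X(y)<\Gamma^2}\zeta(y)\le\Gamma/16+\Gamma/4=5\Gamma/16. \tag{12}
$$

Definition (4) implies

$$
a(y)\le p^{-j}+2\zeta(y)\mathbb 1\{X(y)<\Gamma^2\}+X(y)b(y)/\Gamma^2 .
$$

By (10) and (12), $\sum_ya(y)\le1+5\Gamma/8+\Gamma/8\le\Gamma$. This closes the induction.

*Step 4: the flagged weight.* Let $u^*$ attain $\zeta=\zeta(y)$ in (3). Since $\|O^\top u^*\|_\infty\le|u^*|\le\zeta$, we have $JO^\top u^*\le\zeta m$. Lemma 2, (7) and (11) give

$$
\|JO^\top u^*-v_y\|_1\le B(\eta\Gamma^4\zeta+\eta\zeta+\eta X\alpha_j)+\eta XE(y)\le2B\eta\Gamma^4\zeta+2\eta XE(y).
$$

At a flagged pair, $v_y(h)\le2(v_y-\zeta m)(h)\le2(v_y-JO^\top u^*)(h)$. Summing over the words with $X<\Gamma^2$ bounds the flagged weight by

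$$
4B\eta\Gamma^4\cdot\frac{5\Gamma}{16}+4\eta\Gamma^2\cdot\frac{\Gamma^3}8\le2B\eta\Gamma^5 .\qquad∎
$$

We now prune the flagged pairs. This is done only in the analysis. Let $\Pi_y$ be the diagonal $0/1$ matrix that deletes $h$ when $(y',h)$ is flagged for some suffix $y'$ of $y$, including $y$ itself. Define the surviving and deleted weights by

$$
\tilde v_\emptyset=m,\quad e_\emptyset=0,\qquad\tilde v_{yx}=\Pi_{yx}N_x\tilde v_y,\quad e_{yx}=(I-\Pi_{yx})N_x\tilde v_y .
$$

**Lemma 4 (Pruning).** *For every $j\le W$, all words of length $j$ satisfy $0\le\tilde v_y\le a(y)m$. Moreover, $\sum_{|y|=j}\|e_y\|_1\le\eta\Gamma^6$.*

*Proof.* Every suffix of $y'$ is a suffix of $yy'$, so $\Pi_{yy'}\le\Pi_{y'}$. Induction on $|y'|$ then shows

$$
\tilde v_y\le cm\quad\Longrightarrow\quad\tilde v_{yy'}\le c\,\tilde v_{y'} . \tag{13}
$$

The first claim holds for $j\le1$ by (8). Suppose it holds up to length $\ell$. One application of (13) gives $\tilde v_y\le\bar a(y)m$ up to length $\min(2\ell,W)$. A second gives $\tilde v_y\le b(y)m$ for the new words.

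If $X(y)\ge\Gamma^2$, then $a(y)\ge b(y)$ and the claim follows. Otherwise we also have $\tilde v_y\le\Pi_yv_y\le2\zeta(y)m$, and $a(y)\ge\min\{b(y),2\zeta(y)\}$.

For the second claim, $e_y\le(I-\Pi_y)v_y$, so

$$
\|e_y\|_1\le\sum_{i=0}^{j-1}\ \sum_{h:\,(y_{i+1:j},h)\text{ flagged}}v_y(h).
$$

By (8), $\sum_{y_{1:i}}v_y=N_{y_{i+1:j}}N^im\le\kappa v_{y_{i+1:j}}$. Lemma 3 bounds the total by $W\kappa\cdot2B\eta\Gamma^5\le\eta\Gamma^6$. ∎

### A.3 Generalization error

From here on, $J,m,N_x,\Pi_y,\tilde v_y,e_y$ refer to the forward direction. Thus $N_x=TO_x$ and $m=T\mu$.

In the backward direction the reference vector is $\mu$, and the operators are $\mathrm{diag}(\mu)T^\top O_x\mathrm{diag}(\mu)^{-1}$. Apply Lemma 4 to reversed words, and divide the surviving and deleted weights entrywise by $\mu$. This gives nonnegative vectors $g_y,f_y$ with

$$
g_\emptyset=\mathbf 1,\quad g_y\le a'(y)\mathbf 1,\quad T^\top O_xg_y=g_{xy}+f_{xy},\quad\sum_{|y|=j}\mu^\top f_y\le\eta\Gamma^6. \tag{14}
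$$

**Lemma 5.** $\sum_{\mathbf x\in[p]^{t+1}}|\hat q(\mathbf x)-\mathbb P_\lambda(\mathbf x)|\le\eta\Gamma^9/4$.

*Proof.* Let $Y(\mathbf x)=\sum_{s=0}^{t-1}A'_s(A_s+A_{s-1})$, where $A_{-1}=1$. Each product involves two disjoint subwords that together omit at most four letters. Lemma 3 gives

$$
\sum_{\mathbf x}Y(\mathbf x)\le2Wp^4\Gamma^2\le\Gamma^3. \tag{15}
$$

Define the exact unnormalized beliefs by $z_0^*=TO_{x_0}\lambda$ and $z_s^*=N_{x_s}z_{s-1}^*$. Then $\mathbb P_\lambda(\mathbf x)=(Oz^*_{t-1})(x_t)$ and $P_{\rm in}(\cdot,x_0)=Oz_0^*$.

*Step 1: a good candidate.* Put $\tilde z_0=z_0^*$ and $\tilde z_s=\Pi_{x_{1:s}}N_{x_s}\tilde z_{s-1}$. Let $\tilde e_0=0$ and $\tilde e_s=N_{x_s}\tilde z_{s-1}-\tilde z_s$. Since $\lambda\le\kappa\mu$, we have $\tilde z_0\le\kappa m$. Hence

$$
\tilde z_s\le\kappa\tilde v_{x_{1:s}}\le\kappa^2a(x_{1:s})\mu,\qquad0\le\tilde e_s\le\kappa e_{x_{1:s}} .
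$$

By Lemma 2, choose $u^\circ$ with $O^\top u_0^\circ=\Lambda_{x_0}\lambda$, with $O^\top u_s^\circ=\Lambda_{x_s}\tilde z_{s-1}$ for $s\ge1$, and with $|u_s^\circ|\le B\kappa^2A_s$ for all $s$. Then $U(u^\circ)\le B\kappa^2\sqrt W\le\Gamma$.

We have $JO^\top u_s^\circ=\tilde z_s+\tilde e_s$. With the population matrices, the residual of $u^\circ$ is therefore zero at $s=0$ and $-ON_{x_s}\tilde e_{s-1}$ at $s\ge1$. By (7),

$$
R^\circ(\mathbf x):=R(u^\circ)\le\kappa\sum_{s=1}^{t-1}A'_s\|e_{x_{1:s-1}}\|_1+B\kappa^2\eta Y(\mathbf x).
$$

Lemmas 3 and 4, with (6) and (15), give

$$
\sum_{\mathbf x}R^\circ(\mathbf x)\le\kappa Wp^3\eta\Gamma^7+\eta\Gamma^4\le\eta\Gamma^8/16. \tag{16}
$$

*Step 2: the average is nearly as good.* By (16), $R^\circ\le1$. So there is a least grid point $\theta_*\ge R^\circ/\Gamma$, and it satisfies $\theta_*\le2R^\circ/\Gamma+\tau$. Comparison with $u^\circ$ gives $V_{\theta_*}\le2\Gamma^2\theta_*^2$. Thus $\chi_{\theta_*}\ge\theta_*^{-2}\ge1$, and (5) is well defined.

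If $\chi_\theta>0$, then $U(u^\theta)\le\sqrt3\,\Gamma$ and $R(u^\theta)\le\sqrt3\,\Gamma\theta$. The $\chi$-weighted mean of $\theta$ is at most

$$
\theta_*+\theta_*^2\sum_{\theta>\theta_*}3/\theta\le4\theta_* .
$$

By convexity, $U(\bar u)\le2\Gamma$ and $R(\bar u)\le7\Gamma\theta_*\le14R^\circ+7\Gamma\tau$. Consequently

$$
|\bar u_s|\le2\Gamma A_s,\qquad\sum_{\mathbf x}R(\bar u)\le\eta\Gamma^8. \tag{17}
$$

*Step 3: from residuals to probabilities.* Let $z_s=JO^\top\bar u_s$ and $\Delta_s=z_s-z_s^*$. Let $\xi_0=\Delta_0$ and $\xi_s=z_s-N_{x_s}z_{s-1}$, so that $\Delta_s=\xi_s+TO_{x_s}\Delta_{s-1}$. The vector $O\xi_s$ is the population residual of $\bar u$. Lemma 2, (7) and (17) give

$$
\|\xi_s\|_1\le B\big(|r_s|+2\Gamma\eta(A_s+A_{s-1})\big).
$$

Put $c_s=O_{x_{s+1}}g_{x_{s+2:t}}$, so that $0\le c_s\le A'_s\mathbf 1$. By (14),

$$
c_s^\top\Delta_s=c_s^\top\xi_s+c_{s-1}^\top\Delta_{s-1}+f_{x_{s+1:t}}^\top O_{x_s}\Delta_{s-1}\qquad(1\le s<t).
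$$

At the last index, $c_{t-1}^\top\Delta_{t-1}=(P\bar u_{t-1})(x_t)-\mathbb P_\lambda(\mathbf x)$. Replacing $P$ by $\hat P$ here costs at most $2\Gamma\eta A_{t-1}\le2\Gamma\eta Y(\mathbf x)$.

Also, $\pm z_{s-1}\le|\bar u_{s-1}|\,m\le2\Gamma\kappa A_{s-1}\mu$. Telescoping gives

$$
\begin{aligned}
|\hat q(\mathbf x)-\mathbb P_\lambda(\mathbf x)|\le{}&B\sqrt W\,R(\bar u)+4B\Gamma\eta Y(\mathbf x)\\
&+2\Gamma\kappa\sum_{s=1}^{t-1}A_{s-1}\,\mu^\top f_{x_{s+1:t}}+\sum_{s=1}^{t-1}f_{x_{s+1:t}}^\top O_{x_s}z^*_{s-1}.
\end{aligned}
$$

Now sum over $\mathbf x$. For the first two terms, use (17) and (15). For the third, use Lemma 3 and (14), noting that at most three letters are omitted. For the fourth, use (14) and $\sum_{x_{0:s}}O_{x_s}z^*_{s-1}=T^s\lambda\le\kappa\mu$. By (6), the total is at most

$$
B\sqrt W\eta\Gamma^8+4B\eta\Gamma^4+2\kappa p^3W\eta\Gamma^8+\kappa W\eta\Gamma^6\le\eta\Gamma^9/4 .\qquad∎
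$$

Taking positive parts does not increase this error, and adding $\tau$ increases it by at most $\eta$. For nonzero nonnegative vectors $q,q'$,

$$
\|q\|_1\,\Big\|\frac q{\|q\|_1}-\frac{q'}{\|q'\|_1}\Big\|_1\le2\|q-q'\|_1 .
$$

Apply this to each window. Under $\mathbb P_\lambda$, the prediction of Section 5.3 is within $\eta\Gamma^9$ of $\mathbb P_\lambda(\cdot\mid x_{0:t-1})$ in expectation. The law of the test window is at most $\kappa\mathbb P_\lambda$. With Lemma 1, the error of this predictor is at most

$$
\kappa\eta\Gamma^9+3\kappa/n. \tag{18}
$$

### A.4 Transformer construction

**Reading the prompt.** For an integer $\delta$ with $|\omega\delta|\le\pi$,

$$
\mathrm{ReLU}\Big(\frac{\cos\omega\delta-\cos\omega}{1-\cos\omega}\Big)=\mathbb 1\{\delta=0\}.
$$

Let $i$ be the query position and $i'$ the key position. Take either $\delta=i-i'-r$ with $r\in\{1,2\}$, or $\delta=i'-i_0$ with $i_0$ a fixed position. In both cases the argument of the ReLU is bilinear in the two rows, so it is a valid attention score. The angles are in range because there are at most $2nk$ rows. With $t+2$ heads, the first layer gives every row its two preceding tokens, or zeros where there are none, and the whole test window.

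In the second layer, the head for a trigram $oxo'$ gives key $i'$ the score

$$
\mathbb 1\{\text{token}_{i'-2}=o\}+\mathbb 1\{\text{token}_{i'-1}=x\}+\mathbb 1\{\text{token}_{i'}=o'\}-2-\mathbb 1\{i'\text{ is a test row}\}.
$$

Its value is the constant $1/(n(L-2))$. Delimiters prevent matches across demonstrations, so the head writes $\hat P_x(o',o)$ into every row. The matrix $\hat P$ is a marginal of this array.

To count initial pairs, replace the first indicator by $1-\sum_{o\in[p]}\mathbb 1\{\text{token}_{i'-2}=o\}$ and use the value $1/n$.

**Arithmetic.** The counts and the window now occupy registers that agree in all rows. Let $F,F'$ be affine functions of these registers. A head with score $F$ and value $F'/(n(L+1)+k)$ writes $F_+F'$ into a fresh register in every row. Two heads write $FF'$.

One layer therefore evaluates any number of products and ReLUs of affine forms exactly, with at most two heads per gate. Pairwise minima and maxima are special cases.

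**The predictor as a circuit.** Temporarily allow reciprocal gates as well. Store the squares of $a,a',b,X,\zeta$. Squaring commutes with the products, minima and maxima in (3) and (4), so no square root is needed.

Scales are required only for the $\mathcal O(pW^2)$ subwords of the $p$ extended windows. Each least-squares problem in Section 5 is a positive definite quadratic in at most $pW$ variables. By Lemma 7, it is solved in $\mathcal O(\ln(pW))$ levels with one reciprocal.

All words in a doubling round are processed in parallel. So are the $\mathcal O(W\ln p)$ grid points of the final stage. The circuit thus has size $(pW)^{\mathcal O(1)}$ and $d_0=\mathcal O(\ln W\ln(pW))$ levels. Only $\mathcal O(\ln W)$ of these levels contain reciprocals.

**Removing the reciprocals.** On the event (7), all scales lie in $[p^{-W},\Gamma]$. Also $\Gamma$ and $1/\eta$ are at most $\sqrt n\le e^W$. The matrices of the quadratics therefore have entries of magnitude $2^{\mathrm{poly}(p,W)}$, and their eigenvalues are at least $\tau^2\Gamma^{-4}$. The two normalizing sums in Section 5.3 are at least $1$ and $p\tau$.

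By Lemma 7, there is a fixed $H=2^{\mathrm{poly}(p,W)}\ge2$ that bounds all gate inputs and outputs, and the coefficient $\ell_1$ norms of all affine forms.

Replace each reciprocal by the circuit of Lemma 8, with accuracy $\epsilon_0=(4H^3)^{-d_0-1}/(pn)$. Suppose the registers so far have error at most $\epsilon$, where $\epsilon_0\le\epsilon\le1/(2H^2)$. Then each affine form has error at most $H\epsilon$, and the argument of each reciprocal stays in $[1/(2H),2H]$. The next level has error at most $3H^3\epsilon+\epsilon_0\le4H^3\epsilon$.

By induction, each output has error at most $1/(pn)$. Each replacement takes $\mathcal O(\ln(pW))$ levels, so the total depth remains $\mathcal O(\ln W\ln(pW))$.

The last layer adds the outputs to the first $p$ coordinates, which are zero in the final row. With (18) and $\eta\le2\sqrt{W/n}$,

$$
\mathrm{Err}\le\kappa\eta\Gamma^9+\frac{3\kappa+1}n\le\frac{\Gamma^{10}}{\sqrt n}.
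$$

This proves Theorem 1. ∎

## Appendix B: Proofs for Proposition 1 and Theorem 2

**Proof of Proposition 1.** The state is uniform on $\{\pm1\}$ and flips with probability $1/4$ at each step. The observation equals the state with probability $1/2$, and is $0$ otherwise. This HMM is $\frac12$-observable.

Fix $o_{1:k-3}$, and let $F(v,w)=\mathbb E[o_k\mid o_{1:k-3},\,o_{k-2}=w,\,o_{k-1}=v]$. Then $F(1,\pm1)=1/4$ and $F(0,\pm1)=\pm1/8$, so

$$
F(1,1)-F(1,-1)-F(0,1)+F(0,-1)=-1/4 .
$$

The same combination vanishes for the mean of an affine predictor. Its four $\ell_1$ errors therefore sum to at least $1/4$. Each of the four patterns has conditional probability at least $1/64$. ∎

**Proof of Theorem 2, part 1.** Use five fully observed states. State $1$ moves to $2$, and state $2$ moves to $3$. State $3$ moves to $4$ with probability $\frac12\pm\epsilon$, and otherwise to $5$. States $4$ and $5$ are absorbing. Take $\epsilon=\frac18\min(1,\sqrt{\kappa/n})$.

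The initial law puts $1-4/\kappa$ on state $1$ and $1/\kappa$ on each other state. Since $\mu=\rho_1\ge1/\kappa$, Assumption 2 holds.

A demonstration shows a transition out of state $3$ with probability $2/\kappa$. The KL divergence between the two laws of the demonstrations is therefore at most $n(2/\kappa)\,16\epsilon^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The correct predictions after the test word $123$ are $4\epsilon$ apart. So under one of the two models, the prediction at this word is wrong by at least $2\epsilon$ with probability at least $1/4$. The word has probability at least $1/5$, which gives $\mathrm{Err}\ge2\epsilon/5$. ∎

**Proof of Theorem 2, part 2.** Take states and observations in $\{\pm1\}$, with a uniform initial state, $\mathbb E[h_{s+1}\mid h_s]=rh_s$ and $\mathbb E[o_s\mid h_s]=gh_s$. Compare $(g,r)=(1,\frac14)$ with $(g,r)=(\frac12,1)$. Both models are stationary and $\frac12$-observable.

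In both, $\mathbb E[o_1o_2]=g^2r=1/4$. Hence the demonstrations and the test prefix have the same law under the two models.

However, $\mathbb E[o_1o_3]=g^2r^2$ equals $1/16$ in one model and $1/4$ in the other. The two correct predictors are thus at expected $\ell_1$ distance at least $3/16$. For any demonstrations, the two errors sum to at least $3/16$, and the claim follows. ∎

## Appendix C: Proof for Lemma 1

If $k-1\le W$, the two predictors coincide. Otherwise let $h_0$ be the state emitting $x_0$, and let $\pi=\mathbb P(x_t=\cdot\mid h_0,x_{0:t-1})$.

By the Markov property, the true predictor is the conditional expectation of $\pi$ given the test history. The law of $h_0$ is at most $\kappa\mu$. By Jensen's inequality, the quantity in Lemma 1 is at most

$$
\kappa\,\mathbb E_{\mathbb P_\mu}\big\|\pi-\mathbb P_\mu(\cdot\mid x_{0:t-1})\big\|_1 .
$$

Let $\nu$ be the posterior of $h_0$ given $x_0$ under $\mathbb P_\mu$. Since $|\mathcal H|\le p$, the event $\nu(h_0)<1/(pn)$ has probability at most $1/n$. It contributes at most $2/n$ to the expectation.

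Outside this event, condition on $(h_0,x_0)$ and apply Lemma 6 with $s=W-1$, $\epsilon=1/n$ and $\phi=1/(pn)$. Multiplication by $OT$ does not increase $\ell_1$ distances, so this part contributes at most $1/n$. ∎

## Appendix D: Technical Lemmas

**Lemma 6 (Belief contraction; a special case of Theorem 2.1 in Golowich et al., 2022b).** *There is a universal constant $C$ with the following property. Start a $\gamma$-observable HMM at $h_0=h$, and observe $o_1,\dots,o_s$. Let $\nu$ be a prior on $h_0$ with $\nu(h)\ge\phi$. If $s\ge C\gamma^{-4}\ln(1/(\epsilon\phi))$, then the posteriors of $h_s$ computed from the point mass at $h$ and from $\nu$ have expected $\ell_1$ distance at most $\epsilon$.*

**Lemma 7 (Csanky, 1976).** *The inverse of a positive definite $q\times q$ matrix $A$ is computed by $q^{\mathcal O(1)}$ products of affine forms in $\mathcal O(\ln(2q))$ levels, together with the single reciprocal $1/\det A$. All values computed before this reciprocal have magnitude at most $(2+\max_{i,j}|A_{ij}|)^{\mathrm{poly}(q)}$.*

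*Proof.* Compute $A,\dots,A^q$ by doubling. The coefficients $c_0=1,c_1,\dots,c_q$ of the characteristic polynomial satisfy Newton's identities

$$
c_j+j^{-1}\sum_{i=1}^jc_{j-i}\,\mathrm{tr}(A^i)=0 .
$$

This system is unit triangular. Its inverse is a finite geometric series, again computed by doubling. Cayley–Hamilton gives $A^{-1}=-c_q^{-1}\sum_{j<q}c_jA^{q-1-j}$, where $c_q=(-1)^q\det A$. Every intermediate polynomial has degree $\mathrm{poly}(q)$ and absolute coefficient sum $2^{\mathrm{poly}(q)}$. ∎

**Lemma 8 (Reciprocals).** *Let $H\ge2$ and $0<\epsilon_0\le1/2$. On $[1/(2H),2H]$, the function $1/z$ is computed to accuracy $\epsilon_0$ by $\mathcal O(\ln\ln(H/\epsilon_0))$ products and ReLUs of affine forms.*

*Proof.* After division by $2H$, the input $z$ lies in $[\sigma^2,1]$ with $\sigma=1/(2H)\le1/4$. Multiply it by

$$
1+\frac1{2\sigma}\Big(1-\frac z{2\sigma}\Big)_+ .
$$

The result lies in $[\sigma/4,1]$, as one checks separately for $z\le\sigma$, for $\sigma\le z\le2\sigma$ and for $z\ge2\sigma$.

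If $l$ denotes the lower endpoint of the range, this step replaces $16l$ by $\sqrt{16l}$. After $\mathcal O(1+\ln\ln H)$ steps we reach a value $z'\in[1/32,1]$.

The product $\prod_{i<j}\big(1+(1-z')^{2^i}\big)$ approximates $1/z'$ with relative error at most $(31/32)^{2^j}$. Take $j=\mathcal O(\ln\ln(H/\epsilon_0))$, and multiply by the accumulated scaling factors. ∎
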